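# Optimal decision under penalized ambiguity for one-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perpetual optimal stopping on an open interval when the drift, the volatility and the discount rate are all ambiguous and each model carries a running penalty. We assume that the Hamiltonian is attained and locally integrable in the state, together with a nondegeneracy condition. For every nonnegative Borel reward, the value function is then the lower envelope of the majorants of the reward among the maximal solutions of one second-order differential equation, and exit times from intervals suffice. No growth condition is placed on the reward or the Hamiltonian. The majorants may explode or end with a vertical tangent. If nonnegative solutions have no vertical tangents, as for Hamiltonians of at most quadratic growth in the gradient, the envelope is attained. If the value is also finite, one diffusion is a worst-case model for all starting points. In a second part we treat sets of priors defined by a budget, such as discounted entropy balls, when the reference problem has finite value.

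## 1 Introduction

A decision maker who distrusts her model can evaluate each stopping rule under the least favourable of several priors; see [R09, CR13]. Often she finds some priors less credible than others. The hard constraint on the priors is then replaced by a penalty, as in the variational preferences of [MMR06] and the entropy penalties of [HS01].

For one-dimensional diffusions, Christensen [C13] solved the problem in which the drift is known up to $\pm\kappa$ and the volatility and discount rate are known. The value function is the infimum of the majorants of the reward in a two-parameter family of functions, and the minimizing majorant gives a worst-case prior. This was carried over to certain reducible multidimensional problems in [AC21]. The closest later result is by Kosmala and Moriarty [KM23]. They obtain a majorant formula for Brownian motion absorbed at the ends of $[0,1]$, with a continuous undiscounted reward and a time-consistent law-invariant risk mapping satisfying continuity and equicontinuity conditions. Their risk mappings need not be concave, so their theorem is not contained in ours.

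Other work treats the problem as a game. Karatzas and Sudderth [KS01] find saddle points for a linear diffusion with controlled drift and volatility, for continuous rewards and under conditions on the controller's choices. Penalized drift ambiguity with bounded rewards and finite horizon is studied in [BKY10], where a saddle point is constructed for penalties of at least quadratic growth. Nondominated priors are treated in [BY14, NZ15] under continuity assumptions on the reward, and ambiguous discounting in [ARR26]. These papers do not give a majorant formula.

The aim of this article is to prove the formula of [C13] when drift, volatility and discount rate are jointly ambiguous and penalized. The coefficients are only measurable, and the reward is any Borel function with values in $[0,\infty]$. We need two local assumptions, (A1) and (A2) below, and no growth condition. In particular, Hamiltonians of superquadratic growth are allowed, although the corresponding backward stochastic differential equations are in general ill-posed [DHB11].

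The article is organized as follows. In Section 2 we recall the known graphical solution, introduce the model and prove the majorant formula (Theorem 2.3). Under an additional condition (N), we then describe the stopping set and construct a worst-case prior that does not depend on the starting point (Theorem 2.6, for finite value functions). Two examples show why exploding majorants and vertical tangents must be admitted. In Section 3 we apply the formula to sets of priors that are not stable under pasting.

## 2 Optimal stopping under penalized ambiguity

### 2.1 Graphical solution under drift ambiguity

For absorbed Brownian motion without discounting or ambiguity, the value function is the infimum of the affine majorants of the reward $g$ [DY69]. For Brownian motion on $\mathbb R$ with discount rate $r>0$ and drift in $[-\kappa,\kappa]$, Theorem 2.2 of [C13] replaces the affine functions by the multiples of functions $h_c$, $c\in[-\infty,\infty]$. These multiples are the nonnegative solutions of
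$$\tfrac12h''=rh+\kappa|h'|.$$
The proof follows Beibel and Lerche [BL97]: one divides $g$ by $h_c$ and balances the suprema of the ratio on the two sides of the starting point.

With a penalty, multiples of solutions are no longer solutions, and there may be no globally defined majorant at all. We keep the idea of balancing the two sides, but vary the initial slope of a solution. Supporting a function by members of a nonlinear two-parameter family goes back to Beckenbach [B37], and majorants that are finite only on a subinterval appear in [KM23].

### 2.2 The model

Let $I\subset\mathbb R$ be an open interval with closure $\bar I$ in $[-\infty,\infty]$, and let $\Theta$ be a Polish space. The drift $\mu$, volatility $\sigma>0$, discount rate $r\ge0$ and penalty $f\ge0$ are real Borel functions on $I\times\Theta$. The reward $g:I\to[0,\infty]$ is Borel.

A *prior* $P\in\mathcal P_x$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$, a progressive $\Theta$-valued process $\theta$, a stopping time $\zeta$, and a continuous adapted $\bar I$-valued process $X$ with $X_0=x$ that is constant after $\zeta$. For $t<\zeta$ we require $X_t\in I$ and
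$$\int_0^t(|\mu|+\sigma^2+r+f)(X_s,\theta_s)\,ds<\infty,\qquad dX_t=\mu(X_t,\theta_t)\,dt+\sigma(X_t,\theta_t)\,dW_t .$$
Put $R_t=\int_0^t r(X_s,\theta_s)\,ds$. On $\{\zeta<\infty\}$ we require that $X_\zeta\notin I$ or $R_\zeta=\infty$. There are then bounded stopping times $\zeta_n\uparrow\zeta$ with $\zeta_n<\zeta$, up to which the integral above is bounded and $X$ stays in a compact subset of $I$. Different priors may be mutually singular.

The payoff of a stopping time $\tau$ is
$$J(\tau,P)=\mathbb E^P\Big[\int_0^{\tau\wedge\zeta}e^{-R_t}f(X_t,\theta_t)\,dt+e^{-R_\tau}g(X_\tau)1_{\{\tau<\zeta\}}\Big].$$
Let $\mathcal T$ be the set of stopping times of the uncompleted canonical filtration on $C([0,\infty),\bar I)$, evaluated at $X$. It contains the exit times $\tau_{a,b}=\inf\{t\ge0:X_t\notin(a,b)\}$ for $a,b\in I$. We want to find
$$v(x)=\sup_{\tau\in\mathcal T}\inf_{P\in\mathcal P_x}J(\tau,P).$$
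We compare it with
$$\underline v(x)=\sup_{a\le x\le b}\ \inf_{P\in\mathcal P_x}J(\tau_{a,b},P),\qquad \overline v(x)=\inf_{P\in\mathcal P_x}\sup_\tau J(\tau,P),$$
where the last supremum is over all stopping times of the filtration of $P$. Clearly $g\le\underline v\le v\le\overline v$.

Write $\beta=2\mu/\sigma^2$, $\rho=2r/\sigma^2$ and $\varphi=2f/\sigma^2$. The Hamiltonian is
$$F(x,y,p)=\sup_{\theta\in\Theta}\{\rho(x,\theta)y-\beta(x,\theta)p-\varphi(x,\theta)\}.$$
It is convex in $(y,p)$ and nondecreasing in $y$. Throughout Section 2 we assume the following.

**(A1)** The supremum is attained at a Borel function $\hat\theta(x,y,p)$, and $F(\cdot,y,p)$ is locally integrable on $I$ for each $(y,p)$.

**(A2)** There are $\delta>0$ and a locally integrable $k_0\ge0$ with $k_0(x)\sigma^2(x,\theta)+f(x,\theta)\ge\delta$ for all $(x,\theta)$.

Condition (A2) says that the process cannot be frozen at no cost. Both conditions hold if $\Theta$ is compact, the coefficients are continuous in $\theta$, and $\sup_\theta(1+|\mu|+r+f)/\sigma^2$ is locally integrable. Examples with noncompact $\Theta$ are given below.

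For each $n\ge1$ there is a locally integrable $k_n\ge0$ such that
$$n(\rho+|\beta|)\le k_n+\varphi\qquad\text{for all }\theta,\tag{2.1}$$
$$\sigma^{-2}+|\beta|+\rho+\varphi\le k_n\qquad\text{at }\theta=\hat\theta(x,y,p),\ |y|,|p|\le n,\tag{2.2}$$
and $F(x,\cdot,\cdot)$ is bounded by $k_n(x)$ and $k_n(x)$-Lipschitz on $[-n,n]^2$. Indeed, a convex function on a square is bounded in terms of its values at the corners and the centre. This bounds $F$ and, on a smaller square, its subgradients. At $\hat\theta$, the pair $(\rho,-\beta)$ is a subgradient and $\varphi=\rho y-\beta p-F$. The bound on $\sigma^{-2}$ follows from (A2), and (2.1) follows by evaluating $F$ at $(n,\pm n)$.

We use two standard facts.

- Itô's formula holds for functions with locally absolutely continuous derivative. Since $\sigma>0$, the process spends no time in Lebesgue null sets.
- If $(1+|\mu|)/\sigma^2$ is locally integrable on an open interval, the equation $dX=\mu(X)dt+\sigma(X)dW$ has a weak solution up to its exit time, unique in law [KS91, Section 5.5]. By the occupation formula, $\int_0^t|\psi(X_s)|ds<\infty$ before that time whenever $\psi/\sigma^2$ is locally integrable.

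### 2.3 Generalized harmonic functions

Let $\mathcal H$ be the set of maximal solutions of
$$h''=F(\cdot,h,h')\quad\text{a.e.},\tag{2.3}$$
with $h'$ locally absolutely continuous. By the Carathéodory theory [CL55, Chapter 2], the value and slope at one point determine a unique $h\in\mathcal H$, defined on an open interval $I_h\subset I$. At an endpoint of $I_h$ lying in $I$ we have $|h|+|h'|\to\infty$. Solutions depend continuously on their initial point and data: for a compact $K\subset I_h$, nearby solutions exist on $K$ and are close to $h$ in $C^1(K)$.

We extend each $h\in\mathcal H$ to all of $I$:

- at an endpoint of $I_h$ lying in $I$, $h$ is given its limit, which exists in $(-\infty,\infty]$ by part (ii) of the next lemma;
- outside the closure of $I_h$, we set $h=+\infty$.

An endpoint $\xi\in I$ with $h(\xi)<\infty$ is called *vertical*. Each statement of the next lemma has a mirror image, obtained by reflecting the state space.

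**Lemma 2.1.**

(i) Let $h\in\mathcal H$, and let $u$ have a locally absolutely continuous derivative and satisfy $u''\le F(\cdot,u,u')$ on an open interval. Suppose $h(x)\ge u(x)$ and $h'(x)\ge u'(x)$ at a point $x$ of both intervals. Then $h'\ge u'$ and $h-u\ge h(x)-u(x)$ on their common part to the right of $x$.

(ii) If $\xi\in I$ is the right endpoint of $I_h$, then $h'(z)\to+\infty$ as $z\uparrow\xi$.

(iii) In (i) one may take $u=(1+\varepsilon)\tilde h+\varepsilon$ with $\tilde h\in\mathcal H$ and $\varepsilon\ge0$. In that case $I_h$ reaches no further to the right than $I_{\tilde h}$, and $h\ge u$ on all of $I\cap[x,\infty)$.

(iv) Let $h_p\in\mathcal H$ have value $y$ and slope $p$ at $x$. Suppose $h_p\ge0$ on $I\cap[x,\infty)$ for every $p$. Then there is a nonnegative $h\in\mathcal H$ with vertical left endpoint $x$ and $h(x)=y$, such that $(h_p,h_p')\to(h,h')$ on $I_h$ as $p\to-\infty$.

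*Proof.* (i) The difference $d=h-u$ satisfies $d''\ge c_1d+c_2d'$ with locally integrable $c_1\ge0$ and $c_2$. Put $w=e^{-\int c_2}d'$. Then $d'=e^{\int c_2}w$ and $w'\ge c_1e^{-\int c_2}d$. Gronwall's inequality for the sum of the negative parts of $d$ and $w$ gives $d\ge0$ and $w\ge0$.

(ii) Consider the linear equation $u''=\rho u-\beta u'-\varphi$ with coefficients evaluated at $\hat\theta(\cdot,0,0)$. Its solutions exist on all of $I$ and are admissible in (i). Hence $h,h'\ge-C$ near $\xi$. Since $|h|+|h'|\to\infty$, there are $z_n\uparrow\xi$ with $h'(z_n)\to\infty$. Compare $h$ with the solution of the linear equation that has data $(-C,h'(z_n))$ at $z_n$. The flow of that equation over $[z_n,\xi]$ tends uniformly to the identity, so $\inf_{[z_n,\xi)}h'\to\infty$.

(iii) Since $\rho,\varphi\ge0$, we have $(1+\varepsilon)F(z,y,p)\le F(z,(1+\varepsilon)y+\varepsilon,(1+\varepsilon)p)$. So $u$ is admissible in (i). By (i) and (ii), $I_{\tilde h}$ cannot end at a point of $I_h$ to the right of $x$. The inequality for the extended functions follows.

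(iv) Fix $z_1\in I_{h_0}$ with $z_1>x$. For $p\le0$, the solution $h_p$ exists on $[x,z_1]$, and there $h_p'$ decreases to a function $q\le h_0'$ as $p\downarrow-\infty$. Since $h_p(z_1)\ge0$, monotone convergence shows that $q$ is integrable and that $h_p(z)\to y+\int_x^zq$.

Choose $z_0\in(x,z_1)$ with $q(z_0)$ finite, and let $h$ be the solution with the limiting data at $z_0$. By comparison with $h_0$, it exists on $[z_0,z_1]$. By continuous dependence, $(h_p,h_p')\to(h,h')$ on $I_h$. In particular the data of $h$ at $z_1$ do not depend on $z_0$, and so neither does $h$. As $z_0$ can be arbitrarily close to $x$, we get $(x,z_1]\subset I_h$ and $h(x+)=y$. Finally $x\notin I_h$, because $h_p'(x)=p$ diverges. ∎

The next lemma links $\mathcal H$ to the stopping problem. In part (ii) the prior must keep the process inside $\{h<\infty\}$, even when it starts at a vertical endpoint. The connection between such singular solutions and state constraints is known from Lasry and Lions [LL89].

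**Lemma 2.2.** Let $h\in\mathcal H$.

(i) Let $x\in I_h$, and let $a<x<b$ be points of $I$ at which $h$ is finite, with $h(a)\le g(a)$ and $h(b)\le g(b)$. Then $J(\tau_{a,b},P)\ge h(x)$ for every $P\in\mathcal P_x$.

(ii) Let $h\ge0$ and $h(x)<\infty$. There is a prior $P^h_x\in\mathcal P_x$, with $\theta_t=\hat\theta(X_t,h(X_t),h'(X_t))$ whenever $X_t\in I_h$, such that $J(\tau,P_x^h)\le h(x)$ for every reward $g\le h$ and every stopping time $\tau$.

*Proof.* (i) Write $\tau=\tau_{a,b}$, and assume $J(\tau,P)<\infty$. The function $h$ is continuous on $[a,b]$, and $(a,b)\subset I_h$. Let $S_n=\tau_{a_n,b_n}\wedge\zeta_n$ with $a_n\downarrow a$ and $b_n\uparrow b$ strictly, so that $S_n\uparrow\tau\wedge\zeta$. By (2.3), for almost every state and all $\theta$,
$$\tfrac12\sigma^2h''+\mu h'-rh+f\ge0 .$$
Itô's formula gives
$$h(x)\le\mathbb E^P\Big[e^{-R_{S_n}}h(X_{S_n})+\int_0^{S_n}e^{-R_t}f\,dt\Big].$$
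The claim follows by dominated convergence once we know that $R_\zeta=\infty$ a.s. on $\{\zeta\le\tau\}$. If $\zeta<\infty$, this holds by the definition of a prior, since $X_\zeta\in[a,b]$.

For the case $\zeta=\tau=\infty$, let $u$ solve $u''=k_1|u'|+2k_0$ on $[a,b]$, and subtract a constant so that $u\le0$. By (2.1), $|\mu|\le\frac12k_1\sigma^2+f$. Together with (A2) this gives, for all $\theta$,
$$\tfrac12\sigma^2u''+\mu u'-ru\ge\delta-(1+\|u'\|_\infty)f .$$
Itô's formula now yields
$$\delta\,\mathbb E^P\int_0^{\tau\wedge\zeta}e^{-R_t}dt\le\|u\|_\infty+(1+\|u'\|_\infty)J(\tau,P)<\infty.$$
Hence $R_\infty=\infty$ a.s. on $\{\zeta=\tau=\infty\}$.

(ii) In this part all coefficients are evaluated at $\hat\theta(z,h(z),h'(z))$. By (2.2), $\sigma^{-2},\beta,\rho,\varphi$ are locally integrable on $I_h$. Define
$$m=\exp\Big(\int\beta\Big),\qquad s'=1/m,\qquad M(dz)=2m\sigma^{-2}\,dz .$$
Then $(mh')'=m(\rho h-\varphi)$.

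*Step 1: estimates at a vertical endpoint.* Let $\xi$ be a vertical right endpoint; left endpoints are symmetric. Choose $a\in I_h$ with $h'\ge1$ on $[a,\xi)$, and an integer $n\ge2h(\xi)+1$. By (2.1),
$$\rho h-\varphi\le\tfrac12(k_n-\varphi)\quad\text{on }[a,\xi).\tag{2.4}$$
Testing $F$ with $\hat\theta(\cdot,0,0)$ gives $h''\ge-k_1(1+h+h')$. Therefore
$$\beta h'=\rho h-\varphi-h''\le k_n+k_1(1+h+h').$$
So $\beta$ is bounded above by an integrable function on $(a,\xi)$, and $m(z)\le Cm(w)$ for $a\le w\le z<\xi$.

Integrate $(mh')'\le\frac12m(k_n-\varphi)$ from $w$ towards $\xi$ and use $mh'\ge0$. This gives $\int_w^\xi m\varphi\,dz\le Cm(w)h'(w)$. By (2.1) and (A2), $\sigma^{-2}+|\beta|+\rho$ is at most an integrable function plus a multiple of $\varphi$. Hence
$$\int_w^\xi(1+\sigma^2+|\mu|+r+f)\,dM\le Cm(w)h'(w),\qquad a\le w<\xi.\tag{2.5}$$
Multiplying by $s'(w)$ and integrating over $w$, we obtain
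$$\int_a^\xi(s(z)-s(a))(1+\sigma^2+|\mu|+r+f)(z)\,M(dz)\le Ch(\xi)<\infty.\tag{2.6}$$
By (2.5), $(mh')'$ is integrable, so $mh'$ has a finite limit $\gamma\ge0$ at $\xi$. Since $h'\to\infty$, it follows that $m(\xi-)=0$. Since $h'=(mh')s'$ is integrable, $\gamma=0$ if $s(\xi-)=\infty$.

*Step 2: the process.* We use the following facts about linear diffusions [IM74, Chapters 4 and 5; BS02, Chapter II]. An endpoint $\xi$ with $\int_a^\xi(s(z)-s(a))M(dz)<\infty$ can be adjoined to the state space. It is then taken to be instantaneously reflecting if $s(\xi-)<\infty$, and it is an entrance boundary that is not an exit otherwise. The resulting process is continuous and strong Markov, and it spends no time at $\xi$. With $T_a$ the hitting time of $a$, it satisfies
$$\mathbb E_z\int_0^{T_a}\psi(X_t)\,dt=\int_a^\xi(s(z\wedge w)-s(a))\psi(w)\,M(dw),\qquad z\in[a,\xi],\ \psi\ge0.\tag{2.7}$$

By (2.6) we may adjoin all vertical endpoints. Let $X$ be the diffusion on $\{h<\infty\}$ with scale $s$ and speed measure $M$, stopped at the time $\zeta$ when it reaches any other endpoint of $I_h$. Put $\mathcal Au=\frac12\sigma^2u''+\mu u'$.

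Near a vertical right endpoint, consider the three functions $u(z)=z$, $u(z)=z^2$ and $u=h-\gamma s$. For these, $\mathcal Au$ equals $\mu$, $\sigma^2+2z\mu$ and $rh-f$ respectively. In each case $mu'\to0$ at $\xi$, so $(mu')(w)=-\int_w^\xi\mathcal Au\,dM$. Multiply by $s'$, integrate and use (2.7):
$$u(z)=u(a)-\mathbb E_z\int_0^{T_a}\mathcal Au(X_t)\,dt,\qquad z\in[a,\xi].$$
The expectation converges absolutely by (2.6). By the Markov property, $u(X_t)-\int_0^t\mathcal Au(X_s)ds$, stopped at $T_a$, is a martingale.

If $s(\xi-)<\infty$, then $s-s(a)$ is the bounded limit of the potentials (2.7) of $\psi=1_{(w,\xi)}/M((w,\xi))$ as $w\uparrow\xi$. Thus $s(X_{t\wedge T_a})$ is a supermartingale. Since $\gamma\ge0$, the process $h(X_t)-\int_0^t(rh-f)ds$, stopped at $T_a$, is a supermartingale in all cases.

On compact subintervals of $I_h$, the process is the weak solution of $dX=\mu\,dt+\sigma\,dW$, and the same assertions follow from Itô's formula. Apply the strong Markov property at the successive exit times from these neighbourhoods. By path continuity, these times do not accumulate before $\zeta$. We conclude that on $[0,\zeta)$:

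- $\int_0^t(|\mu|+\sigma^2+r+f)\,ds$ is finite;
- $N_t=X_t-x-\int_0^t\mu\,ds$ is a continuous local martingale with $\langle N\rangle_t=\int_0^t\sigma^2ds$;
- $h(X_t)-\int_0^t(rh-f)\,ds$ is a continuous local supermartingale.

Put $W=\int\sigma^{-1}dN$, continued after $\zeta$ by an independent Brownian motion. At vertical endpoints, give $\theta$ any fixed value. Then $X$ solves the required equation.

*Step 3: the payoff.* By the product rule,
$$Z_t=e^{-R_t}h(X_t)+\int_0^te^{-R_s}f\,ds$$
is a nonnegative local supermartingale on $[0,\zeta)$. In particular $\sup_{t<\zeta}Z_t<\infty$ a.s. If $\zeta<\infty$ and $X_\zeta\in I$, then $X_\zeta$ is an endpoint that is not vertical. So $h(X_t)\to\infty$, which forces $R_\zeta=\infty$. Hence we have constructed a prior. For $g\le h$, Fatou's lemma along a localizing sequence $T_n\uparrow\zeta$ gives
$$J(\tau,P^h_x)\le\liminf_n\mathbb E Z_{\tau\wedge T_n}\le h(x).\qquad∎$$

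### 2.4 The value function as the smallest majorant

For the second part of the main theorem we need one more condition.

**(N)** No nonnegative $h\in\mathcal H$ has a vertical endpoint.

**Theorem 2.3.** Assume (A1) and (A2), and let $g:I\to[0,\infty]$ be Borel.

(i) For all $x\in I$, with $\inf\emptyset=\infty$,
$$\underline v(x)=v(x)=\overline v(x)=\inf\{h(x):h\in\mathcal H,\ h\ge g\text{ on }I\}.\tag{2.8}$$

(ii) If (N) also holds, the infimum is attained whenever it is finite. A point $x$ with $g(x)<\infty$ then lies in the stopping set $\{v=g\}$ if and only if some $h\in\mathcal H$ satisfies $h\ge g$ and $h(x)=g(x)$.

*Proof.* (i) By Lemma 2.2(ii), $\overline v(x)$ is at most the infimum. Now suppose $\underline v(x)<y<\infty$ and let $\varepsilon>0$. It suffices to find a majorant of $g$ in $\mathcal H$ whose value at $x$ is $(1+\varepsilon)y+\varepsilon$.

Let $h_p\in\mathcal H$ have value $y$ and slope $p$ at $x$. Call $p$ *right-good* if $h_p\ge g$ on $I\cap[x,\infty)$, and define *left-good* in the same way. Every $p$ is right-good or left-good. Otherwise, since $y>g(x)$, there would be $a<x<b$ with $h_p(a)<g(a)$ and $h_p(b)<g(b)$, and Lemma 2.2(i) would give $\underline v(x)\ge y$.

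Let $\alpha\in[-\infty,\infty]$ be the infimum of the right-good slopes. By Lemma 2.1(iii), every $p>\alpha$ is right-good. Every $p<\alpha$ is left-good. The case $\alpha=\infty$ is the mirror image of $\alpha=-\infty$, so we assume $\alpha<\infty$.

Let $h_p^\varepsilon\in\mathcal H$ have value $(1+\varepsilon)y+\varepsilon$ and slope $(1+\varepsilon)p$ at $x$. By Lemma 2.1, $h_p^\varepsilon\ge(1+\varepsilon)h_p+\varepsilon$ on $I$. Also $(h_p^\varepsilon)'\ge(1+\varepsilon)h_p'$ to the right of $x$ on $I_{h_p^\varepsilon}$. We define $h,h^\varepsilon\in\mathcal H$ as follows.

*Case 1: $\alpha$ is finite.* Put $h=h_\alpha$ and $h^\varepsilon=h^\varepsilon_\alpha$. Letting $p\downarrow\alpha$ to the right of $x$ and $p\uparrow\alpha$ to the left of $x$, we see that $h\ge g$ on $I_h$.

*Case 2: $\alpha=-\infty$.* All slopes are right-good, so Lemma 2.1(iv) applies to both families $(h_p)$ and $(h_p^\varepsilon)$. Let $h$ and $h^\varepsilon$ be the two limits. Both have left endpoint $x$, and again $h\ge g$ on $I_h$.

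In both cases $h^\varepsilon(x)=(1+\varepsilon)y+\varepsilon\ge g(x)$, and
$$I_{h^\varepsilon}\subset I_h,\qquad h^\varepsilon\ge(1+\varepsilon)h+\varepsilon\ \text{ on }I_{h^\varepsilon},\qquad (h^\varepsilon)'\ge(1+\varepsilon)h'\ \text{ on }I_{h^\varepsilon}\cap(x,\infty).\tag{2.9}$$
In Case 2 the two inequalities pass to the limit on $I_h\cap I_{h^\varepsilon}$, and the inclusion then follows from Lemma 2.1(ii).

Thus $h^\varepsilon\ge g$ everywhere, except possibly at an endpoint $\xi\in I\setminus\{x\}$ of $I_{h^\varepsilon}$. We treat a right endpoint. A left endpoint of this kind occurs only in Case 1 and is symmetric.

If $\xi\in I_h$, then $h^\varepsilon(\xi)\ge h(\xi)\ge g(\xi)$. Otherwise $\xi$ is also the right endpoint of $I_h$, and there is $z\in(x,\xi)$ with $h'(z)>0$. By (2.9), both the value and the slope of $h^\varepsilon$ at $z$ are strictly larger than those of $h$. They are therefore larger than those of $h_p$ for some $p>\alpha$. Lemma 2.1(iii) gives $h^\varepsilon(\xi)\ge h_p(\xi)\ge g(\xi)$. Hence $h^\varepsilon\ge g$ on $I$, which proves (i).

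(ii) Take $y=v(x)<\infty$ in the definition of $h_p$. Let $U_+$ be the set of $p$ such that $h_p(z)<g(z)$ for some $z\in I_{h_p}$ with $z>x$. Define $U_-$ in the same way with $z<x$. Both sets are open by continuous dependence.

They are disjoint. Indeed, if $p$ belonged to both, the two strict inequalities would persist after a small increase of $y$, and Lemma 2.2(i) would give $v(x)>y$.

They are nonempty. If $U_+$ were empty, Lemma 2.1(iv) would produce a nonnegative solution with a vertical endpoint, contrary to (N). The same holds for $U_-$.

As $\mathbb R$ is connected, some $p$ lies in neither set. Then $h_p\ge g\ge0$ on $I_{h_p}$, and by (N), $h_p=\infty$ elsewhere. So $h_p$ attains the infimum. The description of the stopping set follows. ∎

**Remark 2.4.**

1. Condition (N) holds under a growth condition of Nagumo type. Suppose that for every compact $K\subset I$ and every $n$ there are an integrable $k$ and a constant $C$ with
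$$F(x,y,p)\le k(x)(1+|p|)+Cp^2,\qquad x\in K,\ 0\le y\le n,\ p\in\mathbb R.$$
Near a vertical right endpoint of a nonnegative solution we would have $(\log h')'\le2k+Ch'$. The right side is integrable because $h$ is bounded. This contradicts $h'\to\infty$. Left endpoints are symmetric.

2. The lower bound holds against all priors, and the upper bound uses only the priors $P_x^h$. So (2.8) remains true for every subclass of $\mathcal P_x$ that contains these.

3. Condition (A2) cannot be dropped. Take $\mu=r=f=0$ and $\sigma=\theta\in(0,1]$. The process can then be kept in an arbitrarily small neighbourhood of $x$, so $v=g$ for continuous $g$. But $F=0$, and the right side of (2.8) is the smallest concave majorant of $g$.

### 2.5 Special case: no penalty

When $f=0$, the formula takes the same form as in [C13], now with ambiguous volatility and discounting as well.

**Corollary 2.5.** Assume (A1), (A2) and $f=0$, and let $g:I\to[0,\infty)$ be Borel. Fix $x_0\in I$, and let $h_c\in\mathcal H$ have value $1$ and slope $c$ at $x_0$. Then every $h_c$ is finite on $I$, the set $\Gamma=\{c:h_c>0\text{ on }I\}$ is a nonempty interval, and
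$$v(x)=\min_{c\in\Gamma}\ h_c(x)\sup_I\frac g{h_c},\qquad \{v=g\}=\bigcup_{c\in\Gamma}\operatorname{argmax}\frac g{h_c}.$$

*Proof.* Now $F$ is positively homogeneous in $(y,p)$, so $|F|\le k_1(|y|+|p|)$. All solutions therefore exist on $I$, condition (N) holds, and $\mathcal H$ is closed under multiplication by nonnegative constants. A nonnegative solution with a zero has zero slope there, so it vanishes identically. Thus the nonnegative solutions are $0$ and the positive multiples of $h_c$, $c\in\Gamma$.

The set $\Gamma$ is an interval by Lemma 2.1(i). It is nonempty because the reward $1_{\{x_0\}}$ has value at most $1$, and so has a majorant in $\mathcal H$. The two formulas now follow from Theorem 2.3. ∎

For $\Theta=[-\kappa,\kappa]$, $\mu=\theta$, $\sigma=1$ and constant $r>0$, this gives Theorem 2.2 of [C13], in view of Remark 2.4(2) and Girsanov's theorem. With drift $\mu(x)+\theta$ and volatility $\sigma(x)$, it gives the representation of Theorem 2.6 of that paper, without continuity of the coefficients or natural boundaries.

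### 2.6 Worst-case prior

We call $P\in\mathcal P_x$ a *worst-case prior* if $\sup_\tau J(\tau,P)=v(x)$. If $h$ attains a finite infimum in (2.8), then $P^h_x$ is a worst-case prior by Lemma 2.2(ii). As in [C13], its coefficients depend on the starting point through $h$. We now remove this dependence. For the use of differences of convex functions in the problem without ambiguity, see [LZ13].

**Theorem 2.6.** Assume (A1), (A2) and (N), and suppose that $v$ is finite on $I$.

(i) The function $v$ is locally a difference of convex functions. The diffusion $P^*_x$ with feedback
$$\theta^*(z)=\hat\theta(z,v(z),v'_+(z))$$
is a worst-case prior for every $x\in I$.

(ii) Suppose in addition that $g$ is upper semicontinuous, and that $x$ lies in a component $(a,b)$ of $\{v>g\}$ with $a,b\in I$. Then every minimizer in (2.8) at $x$ equals $v$ on $[a,b]$, and $(\tau_{a,b},P_x^*)$ is a saddle point.

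*Proof.* For each $x$ choose a minimizer $h^x$ in (2.8). By (N), nonnegative solutions are continuous maps $I\to[0,\infty]$. So $v$ is upper semicontinuous, and hence locally bounded.

(i) We first show that the slopes $(h^x)'(x)$ are locally bounded. Suppose that $x_n\to x\in I$ and that $h_n=h^{x_n}$ satisfies $h_n'(x_n)\to-\infty$; the other sign is symmetric. We have $h_n(x_n)\le C$. Compare $h_n$ with the solution that has data $(C,0)$ at $x_n$. This gives $z_1>x$ and $C'$ such that, for large $n$, $h_n$ exists on $[x_n,z_1]$ and satisfies $0\le h_n\le C'$ there.

Fix $z_0\in(x,z_1)$. By the mean value theorem, there are $w_n\in[z_0,z_1]$ with $h_n'(w_n)$ bounded. Along a subsequence the data at $w_n$ converge, so $h_n$ converges to some $h\in\mathcal H$ in $C^1$ on compact subsets of $I_h$. Then $h\ge0$ and $x\notin I_h$, while $h\le C'$ on $I_h\cap(x,z_1)$. The left endpoint of $I_h$ is therefore vertical, contrary to (N).

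Consequently each point has a neighbourhood $U$ and an integer $n$ such that all $h^x$, $x\in U$, exist on $U$ with values and slopes bounded by $n$. Let $K''=k_n$. On $U$ each $h^x-K$ is concave, and hence so is $v-K=\inf_{x\in U}(h^x-K)$. Thus $v$ is locally a difference of convex functions, and the singular part of the measure $v''$ is nonpositive.

At almost every $x$, the function $v$ has a second-order Taylor expansion whose second derivative is the density $v''_{\rm ac}(x)$. Almost every $x$ is also a Lebesgue point of all $k_n$ and of all $F(\cdot,y,p)$ with $y,p$ rational. At such a point, the Lipschitz bound on $F$ shows that every solution $h$ with $x\in I_h$ is twice differentiable and satisfies (2.3) at $x$. Since $h^x$ touches $v$ from above at $x$, we obtain
$$v''_{\rm ac}\le F(\cdot,v,v')\quad\text{a.e.}$$

By (2.2), the feedback $\theta^*$ defines a diffusion up to its exit from $I$, and this diffusion is a prior. By the Itô–Tanaka formula, $e^{-R_t}v(X_t)+\int_0^te^{-R_s}f\,ds$ is a nonnegative local supermartingale under it. Fatou's lemma gives $J(\tau,P^*_x)\le v(x)$ for all $\tau$, and $\sup_\tau J(\tau,P_x^*)\ge v(x)$ holds for every prior.

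(ii) Let $h$ be a minimizer at $x$, and suppose $h(z)>v(z)$ for some $z\in(x,b)$. We may assume $z\in I_h$, since $h$ explodes at its endpoints in $I$ while $v$ is locally bounded. Then $h'(z)>(h^z)'(z)$. Otherwise, comparison to the left of $z$ would give $h(x)>h^z(x)\ge v(x)$.

Choose $w\in(a,x)\cap I_h$. On $[w,z]$ we have $h\ge v>g$, so $h-g$ has a positive lower bound there by semicontinuity. Let $\tilde h\in\mathcal H$ have the same value as $h$ at $w$ and a slightly smaller slope. By Lemma 2.1 and continuous dependence,

- $\tilde h\ge h$ to the left of $w$;
- $\tilde h>g$ on $[w,z]$;
- $\tilde h\ge h^z$ to the right of $z$, because $\tilde h$ has the larger value and slope at $z$.

So $\tilde h\ge g$. But $h-\tilde h$ is nondecreasing on $[w,z]$ and has positive slope at $w$. Hence $\tilde h(x)<v(x)$, which contradicts (2.8).

By symmetry and continuity, $h=v$ on $[a,b]$. In particular $h=g$ at $a$ and $b$. Lemma 2.2(i) and part (i) now give
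$$J(\tau,P_x^*)\le v(x)\le J(\tau_{a,b},P)\qquad\text{for all }\tau\text{ and }P.\qquad∎$$

### 2.7 Example: Entropy penalties for Brownian motion

Let $I=\Theta=\mathbb R$, $\mu=\theta$, $\sigma=1$, let $r>0$ be constant, and let $f=\lambda\theta^2/2$ with $\lambda>0$. This is the discounted entropy penalty of [HS01]. Equation (2.3) becomes
$$h''=2rh+(h')^2/\lambda,$$
and (N) holds by Remark 2.4(1). A nonnegative solution other than $0$ is nonconstant and satisfies $h''\ge(h')^2/\lambda$, so it explodes at a finite point. Thus a nonzero reward has no globally finite majorant in $\mathcal H$.

The solution with minimum $y>0$ at $x$ satisfies
$$(h')^2=r\lambda\big[(2y+\lambda)e^{2(h-y)/\lambda}-2h-\lambda\big]\ge2r\lambda y\big(e^{2(h-y)/\lambda}-1\big).$$
Since $\int_0^\infty(e^t-1)^{-1/2}dt=\pi$, it explodes within distance $\pi\sqrt{\lambda/(8ry)}$ of $x$. Theorem 2.3 therefore gives, for every $L>0$,
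$$v(x)\le\max\Big\{\sup_{|z-x|<L}g(z),\ \frac{\pi^2\lambda}{8rL^2}\Big\}.$$
So every locally bounded reward has a finite value, however fast it grows. By Theorem 2.6, the drift $-v'_+(X_t)/\lambda$ is then worst-case for all starting points.

Volatility can be penalized in a similar way. Take $\Theta=(0,\infty)$, $\mu=0$, $\sigma^2=\theta$ and $f=\lambda(\theta-1-\log\theta)$. Then (A1), (A2) and (N) hold, and the equation is $h''=2\lambda(e^{rh/\lambda}-1)$. If $v$ is finite, the variance $e^{-rv(X_t)/\lambda}$ is worst-case for all starting points.

### 2.8 Example: A penalty with vertical endpoints

Let $I=(0,\infty)$, $\Theta=\mathbb R$, $\mu=\theta$, $\sigma=1$, $r=0$ and $f=4(|\theta|/3)^{3/2}$. Then $F=|p|^3/2$. The nonnegative solutions are the nonnegative constants and the functions
$$h(z)=K-2\sqrt{\xi-z},\qquad 0<z\le\xi,\quad K\ge2\sqrt\xi ,$$
extended by $+\infty$ beyond $\xi$. So (N) fails.

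For $g=3\cdot1_{[1,\infty)}$, formula (2.8) gives
$$v(x)=\begin{cases}2-2\sqrt{1-x},&x<1,\\ 3,&x\ge1.\end{cases}$$
For $x<1$ the infimum is approached with $K=2\sqrt\xi$ as $\xi\uparrow1$, and it is not attained. If this $v$ is itself taken as the reward, every point is a stopping point, but no majorant touches the reward on $(0,1)$. Hence both assertions of Theorem 2.3(ii), and the continuity of $v$, can fail without (N).

For $g=3\cdot1_{(1,\infty)}$ we get $v(1)=2$, attained by $h(z)=2-2\sqrt{1-z}$. Under $P_1^h$, the process $1-X$ is a Bessel process of dimension $5/2$ started at $0$ and stopped at $1$. Setting $h=\infty$ at vertical endpoints would give the wrong value $3$. So the convention of Section 2.3 is needed.

## 3 Optimal decision for models with an ambiguity budget

Now suppose that the decision maker considers all priors whose expected total deviation from a reference model is at most $\eta>0$. Such a set is in general not stable under pasting. We consider the problem in which she commits to a rule at time zero.

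Let $\ell:I\times\Theta\to[0,\infty)$ be Borel, with $\ell(\cdot,\theta_0)=0$ for some $\theta_0\in\Theta$. Assume that (A1) and (A2) hold with $f=\lambda\ell$ for every $\lambda>0$, and write $\mathcal H_\lambda$ for the corresponding set of solutions. The set $\mathcal P_x$ does not depend on $\lambda$. By (2.1) and (A2), the constant choice $\theta_0$ defines a diffusion $Q_x\in\mathcal P_x$. Put
$$G(\tau,P)=\mathbb E^P\big[e^{-R_\tau}g(X_\tau)1_{\{\tau<\zeta\}}\big],\qquad B(\tau,P)=\mathbb E^P\int_0^{\tau\wedge\zeta}e^{-R_t}\ell(X_t,\theta_t)\,dt,$$
and
$$V_\eta(x)=\sup_{\tau\in\mathcal T}\ \inf\{G(\tau,P):P\in\mathcal P_x,\ B(\infty,P)\le\eta\}.$$
The Lagrangian link between budgets and penalties is familiar from robust control [HS01]. Together with Theorem 2.3 it gives the following result.

**Theorem 3.1.** Under the assumptions of this section, let $g:I\to[0,\infty]$ be Borel with $\sup_{\tau\in\mathcal T}G(\tau,Q_x)<\infty$. Then
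$$V_\eta(x)=\sup_{\lambda>0}\ \inf\{h(x)-\lambda\eta:h\in\mathcal H_\lambda,\ h\ge g\}.$$
Moreover, the supremum defining $V_\eta(x)$ may be restricted to the exit times $\tau_{a,b}$.

*Proof.* Fix $\tau\in\mathcal T$ and put
$$\psi(t)=\inf\{G(\tau,P):B(\tau,P)\le t\},\qquad t\ge0.$$
Any prior can be continued after $\tau$, on $\{\tau<\zeta\}$, by the reference diffusion. By Galmarino's test this does not change $\tau$. It leaves $G(\tau,P)$ unchanged and replaces $B(\infty,P)$ by $B(\tau,P)$. So the inner infimum in $V_\eta(x)$ equals $\psi(\eta)$.

The function $\psi$ is nonincreasing and bounded by $G(\tau,Q_x)$. It is convex, because choosing between two priors by an initial coin toss gives a prior. Let $-\lambda_0\le0$ be a subgradient of $\psi$ at $\eta$. For every $P$ with $B(\tau,P)<\infty$,
$$G(\tau,P)\ge\psi(B(\tau,P))\ge\psi(\eta)-\lambda_0(B(\tau,P)-\eta).$$
For $\lambda>\lambda_0$ it follows that
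$$\psi(\eta)-(\lambda-\lambda_0)\eta\le\inf_P\{G(\tau,P)+\lambda B(\tau,P)\}-\lambda\eta\le\psi(\eta).$$
The second inequality holds for every $\lambda>0$. Hence
$$\psi(\eta)=\sup_{\lambda>0}\Big(\inf_P\{G(\tau,P)+\lambda B(\tau,P)\}-\lambda\eta\Big).$$
Here $G+\lambda B$ is the payoff $J$ for the penalty $f=\lambda\ell$. Take the supremum over $\tau$, either in $\mathcal T$ or among the exit times, and interchange the two suprema. By Theorem 2.3(i), both choices give the stated formula. ∎

For example, take Brownian motion with drift $\theta\in\mathbb R$, a constant discount rate and $\ell=|\theta|^q/q$. The theorem applies for every $q>1$. The case $q=2$ is a discounted entropy ball, and $\mathcal H_\lambda$ is then the family of Section 2.7. For $q<2$ the Hamiltonian is superquadratic, and we use the fact that Theorem 2.3(i) needs no growth condition. We make no claim that the supremum and infimum in $V_\eta$ can be interchanged.
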